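# VARIABLE SELECTION FOR A CATEGORICAL VARYING-COEFFICIENT MODEL WITH MORE COEFFICIENTS THAN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Crossing categorical covariates can leave each group with fewer observations than there are relevant regressors. Gao, Peng, Ren and Zhang (2017) proved selection consistency for fixed numbers $p$ of regressors and $r$ of covariates, and asymptotic normality when no covariate is irrelevant. We ask how large the number $m$ of groups can be with $N$ observations. We assume bounded fourth moments and unknown groupwise design matrices whose eigenvalues, after normalization by a known product distribution, lie in $[1,\kappa]$. At most $s\le1/\Delta$ regressors are relevant, and each relevant variable has squared signal at least $\Delta=e^{-D}$, where $D\to\infty$ and $D\log D=o(\log N)$. For fixed $\alpha\in(0,1)$ and $\log p+\log r\le N^{1-\alpha}$, we identify all relevant regressors and covariates whenever
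$$
\log\frac{ms}{N}\le(1-\alpha)\,\frac{\log N}{D}\,\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
$$
For balanced binary covariates, with $D=o(s)$ and $s\le1/(8\kappa\Delta)$, no method is uniformly consistent once the reverse inequality holds with $1+\alpha$ in place of $1-\alpha$. This boundary does not involve $p$ or $r$. Under moment conditions on the errors, the refitted estimator is asymptotically normal in every group whose expected size is much larger than $s^2$, with or without irrelevant covariates.

*Key words and phrases.* Categorical covariates, minimax lower bound, oracle property, variable selection, varying-coefficient regression.

## 1. Introduction.

The effect of a risk factor on health often differs by age, sex and ethnicity. The categorical varying-coefficient model of Li, Ouyang and Racine (2013) accommodates this by giving each demographic group its own coefficient vector. Groups soon become small, however. In the body mass index study of Gao et al. (2017), three covariates produce groups of roughly 17 respondents, while 24 regressors are selected. Every further covariate at least doubles the number of groups.

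Gao et al. (2017) combine kernel smoothing with an adaptive group LASSO. Their Theorem 2.3 gives selection consistency when $p$ and $r$ are fixed. It gives asymptotic normality if all covariates are relevant, and only a root-$N$ rate otherwise. They leave diverging dimensions open. Han et al. (2021) extend the approach to mixed continuous and categorical covariates.

Diverging dimensions have been studied in multi-task regression, where each group is a task. The selection theory of Lounici et al. (2011) rests on design conditions that fail if a group has fewer than $s$ observations, so it requires $ms\le N$. Ramesh, Murthy and Tyagi (2021) allow smaller groups, but their design is isotropic Gaussian in every group. Wang and Honorio (2020) allow small groups whose coefficients are random perturbations of a common vector. In surveys, both the coefficients and the correlations among regressors change across groups in unknown ways.

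In this paper, we address three questions for that situation: (1) how to select regressors and covariates when $ms$ exceeds $N$; (2) how to retain asymptotic normality when covariates are irrelevant; and (3) where selection becomes impossible. Under the conditions summarized in the abstract, Theorem 2.3 below answers all three.

The closest earlier idea is due to Kong and Valiant (2018). For a single population, they estimate explained variance from fewer observations than regressors by approximating the inverse covariance with a polynomial. They obtain upper and lower bounds in which accuracy trades off against the logarithm of the dimension-to-sample ratio. Our second step adapts their estimator, which is related to the higher-order influence functions of Robins et al. (2008). Lu (2026) studies linear functionals with unknown covariance when the dimension is proportional to the sample size.

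We add two things. The first is a screening step that removes $p$ and $r$ from the boundary. The second is a lower bound with the exact constant, proved within the group structure and with coefficients that are exactly zero under the null.

Other ingredients are borrowed. Screening along correlations appears in Jin, Zhang and Zhang (2014), and eigenvalue bounds on the size of a screened set in Fan and Song (2010). Unknown sampling probabilities over many cells are the obstacle in Robins and Ritov (1997) and Zeng et al. (2024). Moment matching is used as in Wu and Yang (2016); see Aronow and Lopatto (2026) for a recent use with rough designs. The symmetrization argument is that of Minsky and Papert (1969).

Section 2 presents the procedure and its properties, and Section 3 discusses their limits. Assumptions are collected in the Appendix, and proofs in the supplementary material that follows it.

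## 2. Methodology.

### 2.1. *Brief review: The model and its signal.*

We observe i.i.d. copies of $(Y,X,Z)$ with
$$
Y=X'\beta_0(Z)+\varepsilon,\qquad E[\varepsilon\mid X,Z]=0. \tag{2.1}
$$
Here $X\in\mathbb R^p$, and $Z$ takes values in a product $\mathcal D$ of $r$ finite sets, each with at least two elements. Let $U=\{j:\beta_{0j}\not\equiv0\}$, and let $S_0$ be the set of coordinates of $Z$ on which $\beta_0$ depends.

Fix a known product distribution $\pi$ with full support on $\mathcal D$, for instance the uniform one. For a set $S$ of covariates, let $\pi_S$ be its marginal. For a function $h$ of an observation, define
$$
\langle h\rangle_S(z)=\frac{E[h\,1\{Z_S=z\}]}{\pi_S(z)},\qquad m_S=\frac1{\min_z\pi_S(z)}.
$$
We omit the subscript of $\langle h\rangle_S$ when $S$ contains all covariates. If $Z$ has law $\pi$, the bracket is a conditional expectation. If $\pi$ is uniform, $m_S$ is the number of groups formed by $S$. In all cases $|S|\le\log_2m_S$.

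Let $\mathcal P$ be the class of distributions satisfying Assumptions 1–3. In brief, $|U|\le s$, $m_{S_0}\le m$, the eigenvalues of $\langle XX'\rangle$ lie in $[1,\kappa]$, fourth moments are bounded by $L$, and each relevant variable has squared signal at least $\Delta$.

For a set $A$ of regressors, put $\Sigma=\langle X_AX_A'\rangle_S$ and $g=\langle X_AY\rangle_S$. The model $(A,S)$ explains the amount
$$
R(A,S)=E_\pi[g'\Sigma^{-1}g]=EY^2-\min_bE\{Y-X_A'b(Z_S)\}^2 .
$$
With $R_0=E\{X'\beta_0(Z)\}^2$, the lower eigenvalue bound gives
$$
R_0-R(A,S)\ \begin{cases}=0,& A\supseteq U\text{ and }S\supseteq S_0,\\ \ge\Delta,&\text{otherwise.}\end{cases} \tag{2.2}
$$
Indeed, the left side equals $\min_bE\{X'\beta_0(Z)-X_A'b(Z_S)\}^2$. This is at least $\min_bE_\pi\|\beta_0-b\|^2$, with $b$ padded by zeros, and Assumption 3 applies.

A residual sum of squares cannot estimate $R$ when almost every group can be fitted perfectly. We therefore use a different criterion.

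### 2.2. *Variable selection on $X_i$ and $Z_i$.*

Choose $M\ge m$ and set
$$
\lambda=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\quad k=\Big\lceil\frac{\log(32/\Delta)}{\lambda}\Big\rceil,\quad \eta=\frac{\Delta}{4s^2},\quad W=\kappa^2+\frac{4(k+3)LMs}{N}.
$$
Form $k+3$ disjoint folds whose sizes are independent Poisson variables with mean $n=N/\{2(k+3)\}$. If the sizes sum to more than $N$, return the empty model.

For each $S$ with $m_S\le m$, split the group $\{Z_S=z\}$ into $\lceil M\pi_S(z)\rceil$ cells by independent uniform labels. Each such cell $c$ receives the weight
$$
w_c=\pi_S(z)/\lceil M\pi_S(z)\rceil\in[1/(2M),1/M].
$$
The *cell estimate* of $\langle h\rangle_S(z)$ from a fold is $(nw_c)^{-1}$ times the sum of $h$ over the observations in that fold and cell. For cell statistics $T_c$, write
$$
\operatorname{Ave}_B(T)=\sum_cw_c\max\{-B,\min(T_c,B)\}.
$$

*Step 1: Screening.* Put $X_0=Y$. For $0\le j'\le p$, $1\le j\le p$ and $m_S\le m$, let
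$$
Q(j',j,S)=E_\pi\big[\langle X_{j'}X_j\rangle_S^2\big].
$$
Estimate it by $\hat Q=\operatorname{Ave}_{16W^2/\eta}(T)$, where $T_c$ is the product of the cell estimates of $\langle X_{j'}X_j\rangle_S$ from the last two folds.

Start from $J_0=\{0\}$. Obtain $J_{v+1}$ by adding to $J_v$ every $j$ with $\hat Q(j',j,S)\ge\eta/2$ for some $j'\in J_v$ and some $S$. Retain the regressors $J=J_s\setminus\{0\}$. Retain the set $C$ of covariates $l$ for which
$$
\hat Q(j',j,S)-\hat Q(j',j,S\setminus\{l\})\ge\eta/2
$$
for some $j'\in J_s$, $j\in J$ and $S\ni l$.

*Step 2: Selection.* The candidates are the pairs $(A,S)$ with $A\subseteq J$, $|A|\le s$, $S\subseteq C$ and $m_S\le m$. Let $x_1,\dots,x_k$ be the zeros of the degree-$k$ Chebyshev polynomial of the interval $[1,\kappa]$. In each cell, take estimates $\hat\Sigma_1,\dots,\hat\Sigma_{k-1}$ of $\Sigma$ and $\hat g_1,\hat g_2$ of $g$, one from each of the first $k+1$ folds. Define
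$$
T_c=\hat g_2'\sum_{v=1}^k\frac1{x_v}\prod_{u<v}\Big(I-\frac{\hat\Sigma_u}{x_u}\Big)\hat g_1,\qquad \hat R(A,S)=\operatorname{Ave}_{16k^2W^{k+1}/\Delta}(T). \tag{2.3}
$$
Among candidates with $\hat R\ge\max\hat R-\Delta/2$, let $(\hat U,\hat S)$ minimize $|A|+|S|$.

*Step 3: Refitting.* Let $\hat\beta(z)$ be the least squares coefficient of $Y$ on $X_{\hat U}$, computed from all observations with $Z_{\hat S}=z$. Let $\hat V(z)$ be its usual sandwich variance estimate. This is the kernel estimator of Gao et al. (2017), with bandwidth 0 on $\hat S$ and 1 elsewhere.

To describe the procedure's properties, put $\Gamma=\log(1+4\kappa^2/\eta)$ and
$$
t_1=\log N+2\log(p+1)+(\log_2m)\log(r+1),\qquad t_2=\log N+(s+1+\log_2m)^2\,\Gamma .
$$

**LEMMA 2.1.** *Suppose Assumptions 1–3 hold and $M\ge2^{11}t_1W^2/\eta^2$. With probability at least $1-2/N-e^{-N/6}$, we have $U\subseteq J$ and $S_0\subseteq C$, and there are at most $e^{t_2}/N$ candidates.*

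**THEOREM 2.1.** *Suppose Assumptions 1–3 hold and*
$$
M\ge\max\Big\{m,\ \frac{2^{11}t_1W^2}{\eta^2},\ \frac{2^{11}t_2k^2W^{k+1}}{\Delta^2}\Big\}. \tag{2.4}
$$
*Then $\Pr\{(\hat U,\hat S)\ne(U,S_0)\}\le4/N+e^{-N/6}$.*

REMARK 2.1. The dimensions $p$ and $r$ enter only through $t_1$, which multiplies $W^2$ rather than $W^{k+1}$. This is the purpose of Step 1. Without it, the proof would replace $\log N$ in the boundary by $\log\{N/(\log p+\log r)\}$.

Groups may also outnumber observations. If $s,\Delta,\kappa,L$ are fixed and $\log p+\log r=N^{o(1)}$, then (2.4) eventually holds with $M=m=N^{1+\gamma}$ for every $0<\gamma<1/k$.

The next result limits all procedures, including randomized ones.

**THEOREM 2.2.** *Let the covariates be binary and $\pi$ uniform, with $2\le m\le2^r$, $s\le p$ and $L\ge\kappa^2$. Let $K\ge3$ be odd, and let $d$ be a power of two with $2K\le d\le s/2$. If*
$$
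\Delta\le\min\Big\{\frac1{8\kappa s},\ \frac{e^{-\lambda K-K(K+1)/d}}{2^{11}\kappa d^8}\Big\}, \tag{2.5}
$$
*then every estimator $\tilde U$ satisfies*
$$
\sup_{\mathcal P}\Pr(\tilde U\ne U)\ge\frac12\Big\{1-Ns\Big(\frac{22Nd}{Kms}\Big)^K-e^{-ms/(576d)}\Big\}.
$$

The two bounds meet in our main theorem.

**THEOREM 2.3.** *Fix $\kappa>1$, $L\ge\kappa^2$ and $\alpha\in(0,1)$. Let the remaining parameters depend on $N$, and suppose that $D=\log(1/\Delta)$ satisfies*
$$
D\to\infty,\qquad D\log D=o(\log N),\qquad s\le1/\Delta,\qquad \log p+\log r\le N^{1-\alpha}.
$$
*Put $m_\pm=(N/s)\,N^{(1\pm\alpha)\lambda/D}$.*

1. *If $m\le m_-$, the procedure with $M=m_-$ satisfies*
$$
\sup_{\mathcal P}\Pr\{(\hat U,\hat S)\ne(U,S_0)\}\to0 .
$$
*If a set $S\supseteq S_0$ with $m_S\le m$ is given, $U$ can be recovered, uniformly over $\mathcal P$, in time polynomial in $N$ and $p$.*

2. *Suppose that $m\le m_-$ and Assumptions 1–4 hold. For any sequence of groups $z$ with $N\pi_{S_0}(z)/s^2\to\infty$ and any unit vectors $a\in\mathbb R^U$,*
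$$
\frac{a'\{\hat\beta(z)-\beta_{0U}(z)\}}{\{a'\hat V(z)a\}^{1/2}}\to_DN(0,1).
$$
*Irrelevant covariates may be present.*

3. *Suppose that the covariates are binary, $\pi$ is uniform, $D=o(s)$ and $s\le\min\{p,1/(8\kappa\Delta)\}$. If $m_+\le m\le2^r$, then*
$$
\liminf_{N\to\infty}\ \inf_{\tilde U}\ \sup_{\mathcal P}\Pr(\tilde U\ne U)\ge1/2 .
$$

The condition $s\le1/\Delta$ costs nothing, because Assumptions 2 and 3 force $|U|\Delta\le1$.

For an example, take regressors of comparable strength, $\Delta=1/(8\kappa s)$, with $s\to\infty$ and $\log s\,\log\log s=o(\log N)$. For balanced binary covariates, the critical number of groups is then
$$
\frac Ns\,N^{(\lambda+o(1))/\log s}.
$$
This exceeds the limit $N/s$ of restricted eigenvalue theory by a diverging factor. It exceeds $N$ itself when $\log s\le(1-\alpha)\sqrt{\lambda\log N}$.

REMARK 2.2. Consider a fixed distribution as in Gao et al. (2017), with $Z$ of full support, finite fourth moments and Assumption 4. No constants need to be known in this case. With $u=\log\log N$, multiply $X$ by $u$, divide $Y$ by $u$, and take $\kappa=u^4$, $L=u^5$, $\Delta=u^{-5}$, $s=p$, $m=m_{\{1,\dots,r\}}$ and $M=N$. Then $W^{k+1}=N^{o(1)}$, so Assumptions 1–3 and (2.4) eventually hold. Consequently
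$$
\sqrt N\{\hat\beta(z)-\beta_{0U}(z)\}\to_DN(0,H^{-1}\Omega H^{-1}),
$$
where $H=E[X_UX_U'1\{Z_{S_0}=z\}]$ and $\Omega=E[\varepsilon^2X_UX_U'1\{Z_{S_0}=z\}]$. The root-$N$ rate in their irrelevant covariate case is thus strengthened, for our estimator, to the normal limit of an oracle that knows both $U$ and $S_0$.

## 3. Conclusions with discussions.

Under the conditions of Theorem 2.3, selection remains possible after groupwise estimation has broken down. The boundary is set by the sample size, the sparsity, the signal and the condition number, even with nearly exponentially many regressors and covariates.

Several restrictions remain. The procedure uses bounds on $\kappa$, $L$, $s$ and $\Delta$, and its search over covariates is exhaustive. The law of $Z$ must be comparable to a known product distribution. Sharpness is proved only in the regime of part 3. In particular, we do not determine the boundary when $s$ is fixed or when $\Delta$ is polynomially small in $N$. Theorem 2.3 therefore does not cover coefficients near $N^{-1/2}$, which the statement of Gao et al. (2017) formally allows. Finally, the constants have not been tuned for practical use.

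## APPENDIX: ASSUMPTIONS

ASSUMPTION 1. The observations are i.i.d. from (2.1), with $|U|\le s$ and $m_{S_0}\le m$, where $s\ge1$ is an integer.

ASSUMPTION 2. There are $\kappa>1$ and $L$ such that, at every $z\in\mathcal D$ and for every $j$:

1. $I\preceq\langle XX'\rangle\preceq\kappa I$ and $\langle Y^2\rangle\le1$.
2. $\langle X_j^2XX'\rangle\preceq LI$ and $\langle X_j^2Y^2\rangle\le L$.

ASSUMPTION 3. For some $\Delta\in(0,1]$:

1. $E_\pi\beta_{0j}^2\ge\Delta$ for every $j\in U$.
2. $E_\pi\|\beta_0-E_\pi^{(l)}\beta_0\|^2\ge\Delta$ for every $l\in S_0$, where $E_\pi^{(l)}$ integrates out coordinate $l$.

ASSUMPTION 4. $E[\varepsilon^2\mid X,Z]$ is bounded away from zero and $E[\varepsilon^4\mid X,Z]$ is bounded, uniformly in $N$.

When $Z$ has law $\pi$, the eigenvalue condition is Assumption 3.2 of Gao et al. (2017), up to scale. Irrelevant covariates may affect the distribution of $X$ and the error variance.

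## SUPPLEMENTARY MATERIAL

### S1. Preliminaries.

Extend the sample to an infinite i.i.d. sequence. This changes the procedure only if a Poisson$(N/2)$ variable exceeds $N$, which has probability at most $e^{-N/6}$. For fixed $S$, the data in different folds and cells are now independent Poisson processes. Hence a cell estimate $\hat h$ of a scalar, vector or matrix satisfies
$$
E\hat h=\langle h\rangle_S(z),\qquad E[(\hat h-E\hat h)'(\hat h-E\hat h)]=\frac{\langle h'h\rangle_S(z)}{nw_c}\preceq\frac{2M}n\langle h'h\rangle_S(z). \tag{S.1}
$$

Since $\langle h\rangle_S$ is the $\pi$-conditional expectation of $\langle h\rangle$ given the coordinates in $S$, Assumption 2 holds at every level $S$. For every $(A,S)$ we have $g'\Sigma^{-1}g\le\langle Y^2\rangle_S\le1$, and so
$$
\|g\|^2\le\kappa,\qquad\|\Sigma^{-1}g\|\le1 . \tag{S.2}
$$
In particular, $\|\beta_0(z)\|\le1$.

**LEMMA S.1.** *Let the $T_c$ be independent with $ET_c^2\le V$, and let $a,t>0$. If $M\ge2^{11}Vt/a^2$, then*
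$$
\Big|\operatorname{Ave}_{16V/a}(T)-\sum_cw_cET_c\Big|\le a/8
$$
*with probability at least $1-2e^{-t}$.*

PROOF. Clipping at $B=16V/a$ changes each mean by at most $V/B=a/16$. The centered summands are bounded by $2B/M$, and their variances sum to at most $V/M$. By Bernstein's inequality, with the stated probability the deviation is at most
$$
\sqrt{2Vt/M}+\frac{4Bt}{3M}\le\frac a{32}+\frac a{96}.\qquad\square
$$

### S2. Proof of Lemma 2.1.

By (S.1), each factor of the screening statistic has second moment at most $\kappa^2+2ML/n\le W$. There are at most $e^{t_1}/N$ triples $(j',j,S)$. Lemma S.1 thus gives $|\hat Q-Q|\le\eta/8$ for all triples, with probability at least $1-2/N$. On this event, a screened quantity passes if its population value is at least $\eta$, and fails if that value is below $\eta/4$.

*Relevant regressors are retained.* Put $A=U\cap J_v$ and $B=U\setminus J_v$. Suppose that $B$ is nonempty and no element of $B$ enters $J_{v+1}$. At level $S_0$,
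$$
\langle X_BX_B'\rangle_{S_0}\beta_{0B}=\langle X_BY\rangle_{S_0}-\langle X_BX_A'\rangle_{S_0}\beta_{0A}.
$$
Since $1+\|\beta_{0A}\|^2\le2$, the Cauchy–Schwarz inequality gives
$$
|B|\Delta\le E_\pi\|\beta_{0B}\|^2\le2\sum_{j\in B}\ \sum_{j'\in A\cup\{0\}}Q(j',j,S_0)<2|B|s\eta .
$$
This contradicts the choice of $\eta$. Each round therefore adds an element of $U$ until none is missing, and $U\subseteq J$.

*Relevant covariates are retained.* Suppose that $l\in S_0\setminus C$. Let $(\Sigma,g)$ belong to the model $(U,S_0)$, and $(\bar\Sigma,\bar g)$ to $(U,S_0\setminus\{l\})$. Put $b=\bar\Sigma^{-1}\bar g$. Then $\|b\|\le1$, $b$ does not depend on $z_l$, and
$$
\Sigma(\beta_{0U}-b)=(g-\bar g)-(\Sigma-\bar\Sigma)b .
$$
Each entry of $g-\bar g$ or $\Sigma-\bar\Sigma$ has $\pi$-mean square of the form $Q(j',j,S_0)-Q(j',j,S_0\setminus\{l\})$, which is below $\eta$. Hence
$$
\Delta\le E_\pi\|\beta_{0U}-b\|^2<2s(s+1)\eta\le\Delta,
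$$
a contradiction.

*Few variables are retained.* Fix $j'$ and write $f_j=\langle X_{j'}X_j\rangle$. Assumption 2 and (S.2) give $\sum_jE_\pi f_j^2\le\kappa^2$. Jensen's inequality gives $Q(j',j,S)\le E_\pi f_j^2$ for every $S$. Thus $j'$ admits at most $4\kappa^2/\eta$ regressors, and $|J_s|\le e^{s\Gamma}$.

Put $\mu=\log_2m$. Let $f_j=\sum_Tf_{j,T}$ be the orthogonal Hoeffding decomposition under $\pi$ [O'Donnell (2014), Chapter 8]. For $l\in S$ and $m_S\le m$,
$$
Q(j',j,S)-Q(j',j,S\setminus\{l\})=\sum_{T:\ l\in T\subseteq S}E_\pi f_{j,T}^2\le\sum_{T\ni l,\ |T|\le\mu}E_\pi f_{j,T}^2 .
$$
The last expression does not depend on $S$, and its sum over $j$ and $l$ is at most $\mu\kappa^2$. Therefore $|C|\le|J_s|\cdot4\mu\kappa^2/\eta\le\mu e^{(s+1)\Gamma}$.

The logarithm of the number of candidates is consequently at most
$$
s^2\Gamma+\mu\{(s+1)\Gamma+\log(1+\mu)\}\le(s+1+\mu)^2\Gamma.\qquad\square
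$$

### S3. Proof of Theorem 2.1.

Condition on the screening folds, and suppose the conclusion of Lemma 2.1 holds. By independence, the statistic (2.3) has mean $g'P(\Sigma)g$, where
$$
P(x)=\sum_{v=1}^kx_v^{-1}\prod_{u<v}(1-x/x_u),\qquad 1-xP(x)=\prod_{v=1}^k(1-x/x_v).
$$
The last product is the Chebyshev polynomial of $[1,\kappa]$, normalized to equal one at zero. On $[1,\kappa]$ it is bounded in absolute value by $1/\cosh(k\lambda)\le\Delta/16$. Hence
$$
|ET_c-g'\Sigma^{-1}g|\le(\Delta/16)\,g'\Sigma^{-1}g\le\Delta/16 .
$$

Assumption 2 gives $\langle\|X_A\|^2X_AX_A'\rangle_S\preceq LsI$ and $\langle\|X_A\|^2Y^2\rangle_S\le Ls$. By (S.1) and (S.2), $E\|\hat g_1\|^2$ and $E\|\hat g_2\|^2$ are at most $W$. For a random vector $y$ independent of $\hat\Sigma_u$,
$$
E\|(I-\hat\Sigma_u/x_u)y\|^2\le(\kappa^2+2MLs/n)E\|y\|^2=W\,E\|y\|^2 .
$$
Each of the $k$ terms of $T_c$ has at most $k+1$ independent factors, so $ET_c^2\le k^2W^{k+1}$.

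Lemma S.1 and a union bound now show that, with conditional probability at least $1-2/N$,
$$
|\hat R-R|\le3\Delta/16\quad\text{for all candidates.} \tag{S.3}
$$
The true model is a candidate. By (2.2) and (S.3), candidates containing it lie within $3\Delta/8$ of $\max\hat R$. All others fall short by at least $5\Delta/8$. The smallest qualifying candidate is therefore $(U,S_0)$. $\square$

### S4. Proof of Theorem 2.2.

We first construct priors on blocks of $d$ design points, and then assemble the blocks into regression models. Define
$$
\Theta=\{(q_i,y_i)_{i\le d}:1\le q_i\le\kappa,\ |y_i|\le q_i\},\qquad \mathcal N=\Big\{x\in\Theta:\sum_iy_i/q_i=0\Big\}.
$$
For $|t|\le1$, let $x_t\in\Theta$ have all its pairs equal to $(1,t/d)$.

**LEMMA S.2.** *If $P$ is a polynomial on $\mathbb R^{2d}$ of degree at most $K\le d/2$, then*
$$
\max_{|t|\le1}|P(x_t)|\le\Lambda_K\max_{\mathcal N}|P|,\qquad\Lambda_K=(K+1)e^{\lambda K+K(K+1)/d}.
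$$

PROOF. Normalize so that $|P|\le1$ on $\mathcal N$. Take $I\subseteq\{1,\dots,d\}$ with $|I|=j\ge1$, and replace the pairs of $x_t$ indexed by $I$ with
$$
\big(q,\ -q(d-j)t/(dj)\big).
$$
The resulting point lies in $\mathcal N$ for every $q\in[1,\kappa]$, and $P$ has degree at most $K$ in $q$. By the extremal property of Chebyshev polynomials, its absolute value at $q=0$ is at most $\cosh(\lambda K)\le e^{\lambda K}$.

Let $F(j)$ be the average, over $|I|=j$, of $P$ evaluated at $x_t$ with the pairs in $I$ set to zero. The averaged quantity has degree at most $K$ in the indicators of $I$. A product of $v$ distinct indicators averages to $\binom jv/\binom dv$. Thus $F$ is a polynomial of degree at most $K$, with $F(0)=P(x_t)$ and $|F(j)|\le e^{\lambda K}$ for $j=1,\dots,d$.

We use the discrete Chebyshev polynomials [Szegő (1975), Section 2.8]. For $v<d$, these are $v!$ times the $v$th forward difference of $\binom xv\binom{x-d}v$. They are orthogonal on $\{0,\dots,d-1\}$, with sum of squares $d\prod_{i=1}^v(d^2-i^2)/(2v+1)$. At $x=-1$, the difference formula gives the absolute value $\prod_{i=1}^v(d+i)$. Expanding $F(x+1)$ in this basis and applying the Cauchy–Schwarz inequality,
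$$
F(0)^2\le e^{2\lambda K}\sum_{v=0}^K(2v+1)\prod_{i=1}^v\frac{d+i}{d-i}\le e^{2\lambda K}(K+1)^2e^{2K(K+1)/d}.
$$
The last step uses $(d+i)/(d-i)\le e^{4i/d}$ for $i\le d/2$. $\square$

Write $K=2K_0+1$ and $\tau=d^{-3}e^{-\lambda K/2-K(K+1)/(2d)}$.

**LEMMA S.3.** *There are probability measures $\nu_0$ on $\mathcal N$ and $\nu_\pm$ on $\mathcal N\cup\{x_{\pm\tau}\}$ such that:*

1. *$\nu_\pm(\{x_{\pm\tau}\})\ge1/3$;*
2. *$\nu_+$, $\nu_-$ and $\nu_0$ have the same moments up to degree $K_0$;*
3. *$(\nu_++\nu_-)/2$ and $\nu_0$ have the same moments up to degree $K$.*

PROOF. Put $\phi(t)=P(x_t)$. Combine Lemma S.2 with Markov's inequality, which states that $\max|\phi'|\le(\deg\phi)^2\max|\phi|$ on $[-1,1]$. For $\deg P\le K_0$, this gives
$$
\Big|\frac{\phi(\tau)-\phi(-\tau)}2\Big|\le\tau K_0^2\Lambda_{K_0}\max_{\mathcal N}|P|\le\max_{\mathcal N}|P| .
$$
For $\deg P\le K$, it gives
$$
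\Big|\frac{\phi(\tau)+\phi(-\tau)}2-\phi(0)\Big|\le\tau^2K^4\Lambda_K\max_{\mathcal N}|P|\le\max_{\mathcal N}|P| .
$$
By the Hahn–Banach and Riesz theorems, these two functionals are represented by signed measures $\mu_o$ and $\mu_e$ on $\mathcal N$, each of total variation at most one. Both annihilate constants. With $\rho=|\mu_o|+|\mu_e|$ and $w=1+\rho(\mathcal N)\le3$, take
$$
\nu_0=\frac{\delta_{x_0}+\rho}w,\qquad\nu_\pm=\frac{\delta_{x_{\pm\tau}}+\rho-\mu_e\mp\mu_o}w .
$$
These are probability measures, and the two representations give the moment identities. $\square$

*The regression models.* Let $s_1$ and $m_1=2^{r_1}$ be the largest powers of two not exceeding $s$ and $m$, and put $G=s_1/d$. Take a Hadamard matrix of order $s_1$ whose first column consists of ones. Index its rows as $h_{a,i}$, with $a\le G$ and $i\le d$. Each group $z\in\{0,1\}^{r_1}$ and block $a$ carries a parameter in $\Theta$.

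Draw $Z$ uniformly, let $z$ be its first $r_1$ coordinates, and draw $a$ uniformly. Generate the first $s_1$ regressors and a variable $\xi$ from the parameter of $(z,a)$ as follows:

- with probability $(q_i\pm y_i)/(2\kappa d)$, the regressors equal $\sqrt\kappa\,h_{a,i}$ and $\xi=\pm1/8$;
- with the remaining probability, the regressors and $\xi$ are zero.

All other regressors are independent random signs. With $\zeta$ an independent standard normal variable, set
$$
Y=X'b(z)+\xi+\zeta/2,\qquad b(z)=\frac{(-1)^{z_1+\cdots+z_{r_1}}}{2\sqrt{\kappa s_1}}\sum_{j=2}^{s_1}e_j ,
$$
where $e_j$ is the $j$th coordinate vector.

Orthogonality of the rows shows that (2.1) holds with $\beta_0=b+\gamma$, where
$$
\gamma(z)=\frac1{8\sqrt\kappa\,s_1}\sum_{a,i}\frac{y_{z,a,i}}{q_{z,a,i}}\,h_{a,i},\qquad\|\gamma(z)\|\le\frac1{8\sqrt\kappa}.
$$
The eigenvalues of $E[XX'\mid Z]$ are the numbers $q_{z,a,i}$ and ones. Moreover, $|X_j|\le\sqrt\kappa$ and $E[Y^2\mid Z]\le(5/8)^2+1/4<1$. Assumptions 1 and 2 therefore hold.

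*The priors.* Under both priors, every block of a group with $z_1=0$ has parameter $x_0$. Groups with $z_1=1$ are independent. Under the null prior, their blocks are i.i.d. from $\nu_0$. Under the alternative, each such group draws a fair sign, and its blocks are then i.i.d. from $\nu_+$ or $\nu_-$ according to that sign.

Since $\gamma=0$ when $z_1=0$, we have $E_\pi\beta_{0j}^2\ge1/(8\kappa s_1)\ge\Delta$ for $2\le j\le s_1$. Also $\|b(z)\|\ge\sqrt3/(4\sqrt\kappa)$, so flipping any of the first $r_1$ covariates moves $\beta_0$ by at least $1/(2\sqrt\kappa)$. Each of these covariates thus has signal at least $1/(16\kappa)\ge\Delta$.

Under the null prior, $\gamma_1\equiv0$. The model then belongs to $\mathcal P$, with $1\notin U$.

Under the alternative, $|\gamma_1(z)|$ equals $\tau/(8\sqrt\kappa\,d)$ times the fraction of the blocks of $z$ lying outside $\mathcal N$. Each of the $m_1G/2$ random blocks lies outside $\mathcal N$ independently, with probability at least $1/3$. By Hoeffding's inequality, at least a quarter of them do so, except with probability $e^{-m_1G/144}\le e^{-ms/(576d)}$. In that case, Jensen's inequality and (2.5) give
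$$
E_\pi\beta_{01}^2\ge\frac{\tau^2}{2^{11}\kappa d^2}\ge\Delta .
$$
The model then belongs to $\mathcal P$, with $1\in U$.

*Indistinguishability.* Reveal the block label of each observation, and condition on all covariates and labels. Their law is the same under both priors. In a block with $v$ observations, the probability of any sequence of outcomes is a polynomial of degree at most $v$ in the block's parameter.

Suppose that a group has at most one block with more than $K_0$ observations, and that this block has at most $K$. By part 2 of Lemma S.3, the other blocks have the same law under $\nu_0$, $\nu_+$ and $\nu_-$. By part 3, averaging over the sign makes the remaining block agree as well. The data of this group then have the same law under both priors.

The total variation distance between the two mixtures is therefore at most the probability that some group violates this condition. Such a group contains two disjoint sets of $K_0+1$ observations, each lying within one block, possibly the same one. With $\omega=N/(m_1G)\le4Nd/(ms)$, a union bound gives the upper bound
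$$
m_1G^2\Big\{\frac{\omega^{K_0+1}}{(K_0+1)!}\Big\}^2\le m_1G^2\Big(\frac{e\omega}{K_0+1}\Big)^{K+1}\le Ns\Big(\frac{22Nd}{Kms}\Big)^K .
$$

Any estimator $\tilde U$ yields a test of whether $1\in U$. Its two error probabilities under the mixtures sum to at least one minus the total variation distance. Subtracting the prior probability that the alternative falls outside $\mathcal P$ proves the theorem. $\square$

### S5. Proof of Theorem 2.3.

*Part 1.* We have $k=(1+o(1))D/\lambda$ and $M=N^{1+o(1)}$. The quantities $t_2$, $k$, $W$, $1/\eta$ and $1/\Delta$ are all $N^{o(1)}$, while $t_1\le N^{1-\alpha+o(1)}$. Since $D\log D=o(\log N)$,
$$
(k+1)\log W=(k+1)\Big\{\frac{(1-\alpha)\lambda\log N}{D}+O(\log D)\Big\}=(1-\alpha+o(1))\log N .
$$
Thus (2.4) eventually holds, and Theorem 2.1 applies.

For the computational claim we use forward selection, analyzed as in Das and Kempe (2011). Put $s^*=\lceil2\kappa sD\rceil+1$. Define $k$, $W$ and $\hat R$ with $(s^*,\Delta/\kappa)$ in place of $(s,\Delta)$, keeping $\eta$ unchanged. Screen the regressors using only the given $S$.

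The argument of Section S2 still gives $U\subseteq J$ and $\log|J_s|\le s\Gamma$. The changes add only $O(1)$ to $k$ and $O(\log D)$ to $\log W$. Hence the argument of Section S3 shows that, with probability tending to one,
$$
|\hat R(A,S)-R(A,S)|\le\frac{3\Delta}{16\kappa}\quad\text{for all }A\subseteq J\text{ with }|A|\le s^* .
$$
Starting from the empty set, repeatedly add the regressor of $J$ that maximizes $\hat R$. Stop after $s^*$ additions, or when $J$ is exhausted.

Write $e(A)=R_0-R(A,S)$, and suppose that $B=U\setminus A$ is nonempty. Then $e(A)\ge|B|\Delta$. Let $f$ be the bracket, at level $S$, of $X_B$ times the population residual from model $(A,S)$. Let $\Xi$ be the Schur complement of $\langle X_AX_A'\rangle_S$ in $\langle X_{A\cup B}X_{A\cup B}'\rangle_S$, so that $I\preceq\Xi\preceq\kappa I$. Then
$$
e(A)=E_\pi[f'\Xi^{-1}f]\le\sum_{j\in B}E_\pi f_j^2,
$$
while adding $j\in B$ gains $E_\pi[f_j^2/\Xi_{jj}]\ge E_\pi f_j^2/\kappa$.

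The best gain is therefore at least $e(A)/(\kappa|B|)\ge\Delta/\kappa$, and the chosen regressor achieves at least half of it. So $e(A)$ contracts by the factor $1-1/(2\kappa s)$ at each step until $A\supseteq U$. Since $e(\varnothing)\le1$, this happens within $s^*$ steps.

Finally, keep those $j\in A$ with $\hat R(A,S)-\hat R(A\setminus\{j\},S)\ge\Delta/2$. By (2.2), these are exactly the elements of $U$. The algorithm evaluates polynomially many statistics, each in polynomial time.

*Part 2.* By part 1, we may assume that $(\hat U,\hat S)=(U,S_0)$. Write $X$ for $X_U$, and put
$$
\rho=\frac1{N\pi_{S_0}(z)},\qquad\mathbb P_Nf=\rho\sum_if_i\,1\{Z_{i,S_0}=z\},
$$
so that $\rho s^2\to0$. Let $\Sigma=\langle XX'\rangle_{S_0}(z)$, $\hat\Sigma=\mathbb P_NXX'$, $b=\Sigma^{-1}a$ and $\hat b=\hat\Sigma^{-1}a$.

Assumptions 2 and 4 give
$$
E\|\hat\Sigma-\Sigma\|_F^2\le\rho Ls^2,\qquad E\|(\hat\Sigma-\Sigma)b\|^2\le\rho Ls,\qquad E\|\mathbb P_NX\varepsilon\|^2=O(\rho s).
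$$
Hence $\hat\Sigma$ is invertible with probability tending to one. Both $\|\hat b-b\|^2$ and $\|\hat\beta-\beta_{0U}\|^2$ are $O_P(\rho s)$. It follows that
$$
a'(\hat\beta-\beta_{0U})=\mathbb P_N(b'X\varepsilon)+O_P(\rho s)=\mathbb P_N(b'X\varepsilon)+o_P(\sqrt\rho).
$$

The variance of $\rho^{-1/2}\mathbb P_N(b'X\varepsilon)$ is $v^2=\langle(b'X\varepsilon)^2\rangle_{S_0}(z)$, which is bounded away from zero. The fourth moments of its summands add up to $O(\rho s)$. Lyapunov's theorem shows that $\rho^{-1/2}\mathbb P_N(b'X\varepsilon)/v\to_DN(0,1)$. Chebyshev's inequality gives $\mathbb P_N(b'X\varepsilon)^2=v^2+o_P(1)$.

Finally, $a'\hat Va=\rho\,\mathbb P_N(\hat b'X\hat\varepsilon)^2$, where $\hat\varepsilon$ denotes the fitted residual. We have
$$
\begin{aligned}
\mathbb P_N(\hat b'X\hat\varepsilon-b'X\varepsilon)^2&\le2\|\hat b-b\|^2\,\mathbb P_N\big(\|X\|^2\varepsilon^2\big)+2\|\hat\beta-\beta_{0U}\|^2\,\mathbb P_N\big\{(\hat b'X)^2\|X\|^2\big\}\\
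&=O_P(\rho s^2)+O_P(\rho s)\,O_P(s+\rho s^3)=o_P(1).
\end{aligned}
$$
Thus $a'\hat Va/(\rho v^2)\to1$ in probability, which proves the claim.

*Part 3.* Choose $\theta\in(0,1)$ with $(1-\theta)(1+\alpha)>1$. Let $K$ be the largest odd integer not exceeding $(1-\theta)D/\lambda$. Let $d$ be the smallest power of two that is at least $(K+1)\max\{2,2/(\theta\lambda)\}$. Then $d=O(D)=o(s)$ and
$$
\lambda K+K(K+1)/d\le(1-\theta/2)D,
$$
so (2.5) eventually holds. Since $m\ge m_+$ and $d/K$ is bounded,
$$
\log\Big\{Ns\Big(\frac{22Nd}{Kms}\Big)^K\Big\}\le\{1-(1-\theta)(1+\alpha)+o(1)\}\log N\to-\infty .
$$
Also $ms/d\to\infty$. Theorem 2.2 completes the proof. $\square$

## REFERENCES

ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

DAS, A. and KEMPE, D. (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *Proc. 28th International Conference on Machine Learning*.

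FAN, J. and SONG, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Ann. Statist.* **38** 3567–3604.

GAO, J., PENG, B., REN, Z. and ZHANG, X. (2017). Variable selection for a categorical varying-coefficient model with identifications for determinants of body mass index. *Ann. Appl. Stat.* **11** 1117–1145.

HAN, X., PENG, B., YANG, Y. and ZHU, H. (2021). Shrinkage estimation of the varying-coefficient model with continuous and categorical covariates. *Econom. Lett.* **202** 109819.

JIN, J., ZHANG, C.-H. and ZHANG, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *J. Mach. Learn. Res.* **15** 2723–2772.

KONG, W. and VALIANT, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

LI, Q., OUYANG, D. and RACINE, J. S. (2013). Categorical semiparametric varying-coefficient models. *J. Appl. Econometrics* **28** 551–579.

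LOUNICI, K., PONTIL, M., VAN DE GEER, S. and TSYBAKOV, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* **39** 2164–2204.

LU, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

MINSKY, M. and PAPERT, S. (1969). *Perceptrons*. MIT Press, Cambridge, MA.

O'DONNELL, R. (2014). *Analysis of Boolean Functions*. Cambridge Univ. Press, New York.

RAMESH, L., MURTHY, C. R. and TYAGI, H. (2021). Phase transitions for support recovery from Gaussian linear measurements. arXiv:2102.00235.

ROBINS, J., LI, L., TCHETGEN, E. and VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman* 335–421. IMS.

ROBINS, J. M. and RITOV, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16** 285–319.

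SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

WANG, Z. and HONORIO, J. (2020). The sample complexity of meta sparse regression. arXiv:2002.09587.

WU, Y. and YANG, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* **62** 3702–3720.

ZENG, Z., BALAKRISHNAN, S., HAN, Y. and KENNEDY, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
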